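\documentclass[12pt,a4paper]{article}

\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\fr}{\mathfrak{r}}
\newcommand{\fS}{\mathfrak{S}}

\begin{document}

\title{A short proof that approximation spaces of\\ artificial neural networks are closed under flows\\ of transport partial differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Beneventano, Cheridito, Jentzen, and von Wurstemberger proved that high-dimensional approximation spaces of artificial neural networks (ANNs) are closed under flows of first order transport partial differential equations (PDEs). In this paper we give a short, self-contained proof of their theorem in its full generality. The starting point is that the linear growth bound assumed for the ANNs which approximate the drift improves itself to a bound which does not depend on the accuracy. One application of Gronwall's inequality then compares the approximating ANN directly with the PDE solution, and no results on limits or infinite compositions in approximation spaces are needed. The argument works under weaker hypotheses and gives better rates: if the drift and the initial value can be approximated to accuracy $\varepsilon$ with $O(\varepsilon^{-r_0})$ parameters, then $O(\varepsilon^{-1-r_0})$ parameters suffice for the solution, up to factors polynomial in the dimension.
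\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

The use of deep learning for high-dimensional partial differential equations (PDEs) has raised the question of which PDE solutions can be approximated by artificial neural networks (ANNs) without the curse of dimensionality, that is, with a number of parameters polynomial in the dimension and in the reciprocal of the accuracy. Positive answers are known for Kolmogorov and semilinear heat equations (cf., e.g., \cite{BS,JSW,MS}) and, under structural assumptions, for parametric transport equations and flows of ordinary differential equations (ODEs) (cf., e.g., \cite{Dahmen,KG,LP}).

This paper concerns a result of Beneventano et al.\ \cite{BCJW} on first order transport PDEs, in which the error is controlled on the whole of $\R^d$. Our aim is to simplify its proof. To state a special case, we first recall two notions from \cite{BCJW}. Throughout, $\|\cdot\|$ is the Euclidean norm and functions from $\R$ to $\R$ act on vectors componentwise.

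\begin{definition}[ANNs and their realizations]
\label{def:ANN}
Let $L, l_0, \dots, l_L \in \N$. An ANN with layer dimensions $(l_0,\dots,l_L)$ is a tuple $\Phi = (A_1,\dots,A_L)$ of affine maps $A_k \colon \R^{l_{k-1}} \to \R^{l_k}$. Its number of parameters and its realization with the activation function $a \in C(\R,\R)$ are
\begin{equation}
\label{eq:param}
  \cP(\Phi) = \sum_{k=1}^L l_k(l_{k-1}+1)
  \qquad\text{and}\qquad
  \cR_a(\Phi) = A_L \circ a \circ A_{L-1} \circ \dots \circ a \circ A_1 .
\end{equation}
We write $\fr(x) = \max\{x,0\}$ for the rectifier function.
\end{definition}

\begin{definition}[Simplified approximation spaces]
\label{def:simple}
Let $\kappa,\theta \in [0,\infty)$. A sequence of functions $h_d \in \bigcup_{l \in \N} C(\R^d,\R^l)$, $d \in \N$, belongs to $\fS_{\kappa,\theta}$ if there exists $K \in (0,\infty)$ with the following property. For all $d \in \N$, $\varepsilon \in (0,1]$ there is an ANN $\Phi$ with $\cP(\Phi) \le K \varepsilon^{-K} d^K$ such that $F = \cR_\fr(\Phi)$ has the same domain and codomain as $h_d$ and satisfies for all $x \in \R^d$ that
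\begin{equation}
  \|h_d(x) - F(x)\| \le \varepsilon (1+\|x\|^\kappa)
  \qquad\text{and}\qquad
  \theta \|F(x)\| \le K(\varepsilon^{-\theta} d^K + \|x\|).
\end{equation}
\end{definition}

\noindent
For $\theta = 0$ the last condition is void. For $\theta > 0$ it is a linear growth bound whose intercept may blow up as $\varepsilon \to 0$.

\begin{theorem}
\label{thm:intro}
Let $T,c,\theta \in (0,\infty)$, $\kappa \in [1,\infty)$ satisfy $\theta(\kappa-1) < 1$. Let $f_d \in C(\R^d,\R^d)$ and $u_d \in C^1([0,T]\times\R^d,\R)$, $d \in \N$, satisfy $(f_d)_{d\in\N} \in \fS_{\kappa,\theta}$ and $(u_d(0,\cdot))_{d\in\N} \in \fS_{\kappa,0}$. Assume for all $d \in \N$ that $f_d$ and $u_d(0,\cdot)$ are $c$-Lipschitz, that $\|f_d(0)\| \le cd^c$, and that
\begin{equation}
\label{eq:PDE}
  \tfrac{\partial u_d}{\partial t}(t,x) = \tfrac{\partial u_d}{\partial x}(t,x)\, f_d(x),
  \qquad (t,x) \in [0,T]\times\R^d .
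\end{equation}
Then $(u_d(t,\cdot))_{d\in\N} \in \fS_{\kappa,0}$ for every $t \in [0,T]$.
\end{theorem}

\noindent
Theorem~\ref{thm:intro} contains \cite[Theorem~1.3]{BCJW}, which also requires $\theta\kappa < 1$ and $f_d \in C^1(\R^d,\R^d)$. It follows from Theorem~\ref{thm:main} below, which covers general activation functions and index sets and has explicit rates. The main result of Beneventano et al., \cite[Theorem~4.6]{BCJW}, is recovered in full in Corollary~\ref{cor:BCJW}. Its exponent $1 + 2r_0(\kappa+2)/(1-\rho)$ of $1/\varepsilon$ becomes $1+r_0$ in Theorem~\ref{thm:main}. Here $r_0$ is the exponent for the drift and the initial value, and $\rho \in [0,1)$ measures the blow-up of the intercept.

The proof in \cite{BCJW} passes through the Euler scheme for the exact drift. Its steps are shown to lie in an approximation space \cite[Subsection~3.7]{BCJW}. They are combined by a theorem on infinite compositions, which tracks Lipschitz constants, growth constants, and intercepts through all steps \cite[Subsection~3.6]{BCJW}. The flow is then reached through a separate convergence estimate \cite[Lemma~4.5]{BCJW} and a theorem on limits \cite[Subsection~3.5]{BCJW}. These results are of independent interest, but we need none of them. We use approximants of the same form and analyze them differently. An approximation of a Lipschitz drift inherits the growth of the drift on a large ball, and outside this ball the assumed intercept is smaller than $\|x\|$. The blow-up of the intercept can thus be removed before any time step is taken (Lemma~\ref{lem:growth}). After that, a single Gronwall estimate bounds the discretization error and the approximation error together (Lemma~\ref{lem:error}), and it only remains to count parameters (Lemma~\ref{lem:ANN}).

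The ideas in the last two lemmas are known. Lemma~\ref{lem:error} is the classical defect estimate for approximate solutions of ODEs (cf., e.g., \cite[Section~I.10]{HNW}). The closest earlier use of it that we know of is in Jentzen et al.\ \cite[Lemmas~4.3 and~4.5]{JSW}, where it leads to $L^p$-bounds under the assumptions that the intercept does not depend on the accuracy and that the ANNs for the initial value obey local Lipschitz bounds. On its own this estimate does not give \cite[Theorem~4.6]{BCJW}: with an intercept $H$ it calls for a number of time steps of order $H/\varepsilon$, which is too large when $H$ blows up and $r_0$ is small. Lemma~\ref{lem:growth} is what closes this gap. (Weighted error bounds are also used to obtain linear growth in \cite{KPT}, in the context of universal approximation.) ANN representations of Euler schemes appear in \cite[Section~5]{JSW} and \cite[Subsection~2.5]{GHJZ}, and identities are inserted between composed ANNs in \cite{PV}. We shorten these constructions with the generalized networks of Gribonval et al.\ \cite{GKNV}, from whom we also take their conversion into ordinary networks. Beyond calculus, the only facts we use without proof are Gronwall's inequality and the well-posedness of ODEs with Lipschitz right-hand side.

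Section~\ref{sec:ANN} contains the parameter count. In Section~\ref{sec:AS} we recall the general approximation spaces (cf.\ Subsection~\ref{sub:def}) and improve their growth bound (cf.\ Subsection~\ref{sub:growth}). In Section~\ref{sec:PDE} we prove the error estimate (cf.\ Subsection~\ref{sub:error}), the main theorem (cf.\ Subsection~\ref{sub:main}), and Theorem~\ref{thm:intro} (cf.\ Subsection~\ref{sub:relu}).

\section{Artificial neural networks (ANNs) for Euler schemes}
\label{sec:ANN}

In this section we prove the one fact about ANNs that we need. We write $E^{\circ n}$ for the $n$-fold composition of a map $E$ with itself.

\begin{lemma}[ANNs for Euler schemes]
\label{lem:ANN}
Let $d,m,n \in \N$, $h \in \R$, $a \in C(\R,\R)$, assume that $\id_\R$ is the realization with activation $a$ of an ANN with layer dimensions $(1,m,1)$, and let $\Phi,\Psi$ be ANNs with $F = \cR_a(\Phi) \in C(\R^d,\R^d)$ and $G = \cR_a(\Psi) \in C(\R^d,\R)$. Then there is an ANN $\Theta$ with
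\begin{equation}
  \cR_a(\Theta) = G \circ (\id + hF)^{\circ n}
  \qquad\text{and}\qquad
  \cP(\Theta) \le m^2 \big( 4d^2 n\, \cP(\Phi) + \cP(\Psi) \big).
\end{equation}
\end{lemma}

\begin{proof}
For the moment allow each hidden neuron to apply either $a$ or $\id_\R$, and count the parameters of such a generalized ANN as in \eqref{eq:param}. Note that enlarging each layer by a factor of at most $q \ge 1$ multiplies this count by at most $q^2$.

Let $\Phi = (A_1,\dots,A_L)$ have layer dimensions $(l_0,\dots,l_L)$. If $L = 1$, then $\id + hF$ is affine and takes $\cP(\Phi)$ parameters. If $L \ge 2$, it is realized by the affine maps
\begin{equation}
  x \mapsto (x, A_1(x)),
  \qquad
  (x,z) \mapsto (x, A_k(z)) \quad (1<k<L),
  \qquad
  (x,z) \mapsto x + hA_L(z),
\end{equation}
with $\id_\R$ at the $x$-neurons and $a$ at the others. As $d + l_k \le 2d\,l_k$, this takes at most $4d^2\cP(\Phi)$ parameters. Put $n$ copies of this network and then $\Psi$ in a row, the output neurons of each copy becoming hidden neurons which apply $\id_\R$. The parameter counts add, so we obtain a generalized ANN for $G \circ (\id+hF)^{\circ n}$ with at most $4d^2n\,\cP(\Phi) + \cP(\Psi)$ parameters.

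Finally, both $\id_\R$ (by assumption) and $a$ (by padding with zero weights) have the form $Q \circ a \circ P$ with affine maps $P \colon \R \to \R^m$ and $Q \colon \R^m \to \R$. Substitute this at every hidden neuron, and absorb each $P$ into the preceding affine map and each $Q$ into the following one. The result is an ordinary ANN with the same realization whose hidden layers are $m$ times as large.
\end{proof}

\section{Approximation spaces and linear growth bounds}
\label{sec:AS}

In this section we recall the spaces of \cite[Definition~3.8]{BCJW} for the weight $\mathfrak{w}(v) = (1+v^\kappa)^{-1}$ used in \cite[Theorem~4.6]{BCJW}, and we show how their growth bound improves itself.

\subsection{Definition of approximation spaces}
\label{sub:def}

Let $I$ be a non-empty set and let $N \in \N$. A dimension mapping is a function $\fd = (\fd_1,\dots,\fd_N) \colon I \to \N^N$. For $i \in I$, $r \in [0,\infty)^N$ we abbreviate $\fd(i)^r = \prod_{l=1}^N \fd_l(i)^{r_l}$, and we note that $\fd(i)^r \ge 1$.

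\begin{definition}[Approximation spaces]
\label{def:AS}
Let $\fd \colon I \to \N^N$ be a dimension mapping and let $a \in C(\R,\R)$, $\kappa, r_0 \in [0,\infty)$, $r \in [0,\infty)^N$. A family $(f_i)_{i \in I}$ in $\bigcup_{k,l\in\N} C(\R^k,\R^l)$ belongs to $\cW^{r_0,r}_{a,\kappa}(I,\fd)$ if there exists $K \in (0,\infty)$ with the following property. For all $i \in I$, $\varepsilon \in (0,1]$ there is an ANN $\Phi$ such that $F = \cR_a(\Phi)$ has the same domain and codomain as $f_i$ and, for all $x$,
\begin{equation}
  \cP(\Phi) \le K \varepsilon^{-r_0} \fd(i)^r
  \qquad\text{and}\qquad
  \|f_i(x) - F(x)\| \le \varepsilon(1+\|x\|^\kappa).
\end{equation}
Given $c \in (0,\infty)$ and $H = (H_{i,\varepsilon})_{(i,\varepsilon) \in I \times (0,1]} \subseteq (0,\infty]$, the family belongs to $\cW^{r_0,r}_{a,\kappa,c,H}(I,\fd)$ if these ANNs can be chosen so that, in addition, $\|F(x)\| \le c(H_{i,\varepsilon} + \|x\|)$ for all $x$.
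\end{definition}

\noindent
In \cite{BCJW} these two spaces are denoted by $\cW^{r_0,r_1,\dots,r_N}_{a,\mathfrak{w},\infty,\infty}(I,\fd)$ and $\cW^{r_0,r_1,\dots,r_N}_{a,\mathfrak{w},c,H}(I,\fd)$. They grow with each of the rates $r_0, r_1, \dots, r_N$.

\subsection{Self-improvement of linear growth bounds}
\label{sub:growth}

\begin{lemma}[Removing the intercept]
\label{lem:growth}
Let $d \in \N$, $c,\kappa \in [1,\infty)$, $\delta \in (0,1]$, $H \in (0,\infty)$ satisfy $\delta H^{\kappa-1} \le 1$, let $f \colon \R^d \to \R^d$ be $c$-Lipschitz, and let $F \colon \R^d \to \R^d$ satisfy for all $x \in \R^d$ that $\|f(x) - F(x)\| \le \delta(1+\|x\|^\kappa)$ and $\|F(x)\| \le c(H+\|x\|)$. Then it holds for all $x \in \R^d$ that
\begin{equation}
  \|F(x)\| \le 1 + \|f(0)\| + 2c\|x\| .
\end{equation}
\end{lemma}

\begin{proof}
If $\|x\| \ge H$, then $\|F(x)\| \le 2c\|x\|$. If $\|x\| < H$, then $\delta\|x\|^\kappa \le \delta H^{\kappa-1}\|x\| \le \|x\|$, and hence $\|F(x)\| \le \|f(x)\| + 1 + \|x\| \le 1 + \|f(0)\| + (c+1)\|x\|$.
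\end{proof}

\section{Application to first order transport PDEs}
\label{sec:PDE}

In this section we prove the main theorem. For a Lipschitz function $f \colon \R^d \to \R^d$ and $x \in \R^d$ we write $(X^{f,x}_t)_{t \ge 0}$ for the unique continuous solution of $X_t = x + \int_0^t f(X_s)\,ds$. It depends continuously on $x$ (cf., e.g., \cite[Chapter~2]{Teschl}). For families of Lipschitz functions $f_i \colon \R^{d_i} \to \R^{d_i}$ and $g_i \colon \R^{d_i} \to \R$, $i \in I$, the flow operation of \cite[Subsection~4.1]{BCJW} is given by
\begin{equation}
  (g \star_T f)_i(x) = g_i\big(X^{f_i,x}_T\big).
\end{equation}

\subsection{An error estimate for perturbed Euler schemes}
\label{sub:error}

\begin{lemma}[Error estimate]
\label{lem:error}
Let $d,n \in \N$, $b,c,\kappa \in [1,\infty)$, $T,\delta \in [0,\infty)$, let $f \colon \R^d \to \R^d$ and $g \colon \R^d \to \R$ be $c$-Lipschitz, and let $F \colon \R^d \to \R^d$ and $G \colon \R^d \to \R$ satisfy for all $x \in \R^d$ that $\|F(x)\| \le 2c(b+\|x\|)$ and
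\begin{equation}
  \max\{ \|f(x) - F(x)\|, |g(x) - G(x)| \} \le \delta(1+\|x\|^\kappa).
\end{equation}
Then there is $C \in [1,\infty)$, depending only on $c$, $\kappa$, and $T$, such that for all $x \in \R^d$ it holds that
\begin{equation}
\label{eq:error}
  \big| g\big(X^{f,x}_T\big) - G\big( (\id + \tfrac{T}{n}F)^{\circ n}(x) \big) \big|
  \le C \big( \delta b^\kappa + \tfrac{b}{n} \big) (1+\|x\|^\kappa).
\end{equation}
\end{lemma}

\begin{proof}
Fix $x$ and let $h = T/n$, $y_k = (\id + hF)^{\circ k}(x)$, and $M = e^{2cT}(b+\|x\|)$. The growth bound gives $b + \|y_{k+1}\| \le (1+2ch)(b+\|y_k\|)$. For $0 \le k \le n$ we thus have $b + \|y_k\| \le M$, and therefore
\begin{equation}
\label{eq:apriori}
  \|F(y_k)\| \le 2cM
  \qquad\text{and}\qquad
  1 + \|y_k\|^\kappa \le (b+\|y_k\|)^\kappa \le M^\kappa .
\end{equation}
Join the points $y_k$ by the polygon $Y_t = y_k + (t-kh)F(y_k)$, $t \in [kh,(k+1)h]$, $0 \le k < n$. In the interior of each of these intervals \eqref{eq:apriori} shows that
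\begin{equation}
  \|Y_t' - f(Y_t)\|
  \le \|F(y_k) - f(y_k)\| + c\|y_k - Y_t\|
  \le \delta M^\kappa + 2c^2hM =: \eta .
\end{equation}
Hence $\|X^{f,x}_t - Y_t\| \le T\eta + c\int_0^t \|X^{f,x}_s - Y_s\|\,ds$ for $t \in [0,T]$, and Gronwall's inequality yields $\|X^{f,x}_T - y_n\| \le Te^{cT}\eta$. It follows that
\begin{equation}
  \big| g\big(X^{f,x}_T\big) - G(y_n) \big|
  \le c\|X^{f,x}_T - y_n\| + |g(y_n) - G(y_n)|
  \le cTe^{cT}\eta + \delta M^\kappa .
\end{equation}
Since $1 \le M/b \le e^{2cT}(1+\|x\|)$, we have $M/b \le (M/b)^\kappa \le (2e^{2cT})^\kappa(1+\|x\|^\kappa)$. This proves \eqref{eq:error} with $C = (2e^{2cT})^\kappa (1 + cTe^{cT} + 2c^3T^2e^{cT})$.
\end{proof}

\subsection{Closedness of approximation spaces under PDE flows}
\label{sub:main}

\begin{theorem}[Closedness under PDE flows]
\label{thm:main}
Let $\fd \colon I \to \N^N$ be a dimension mapping and let $c,\kappa \in [1,\infty)$, $T,r_0 \in [0,\infty)$, $\rho \in [0,1)$, $r,\alpha,\beta,\iota \in [0,\infty)^N$, $H = (H_{i,\varepsilon})_{(i,\varepsilon) \in I\times(0,1]} \subseteq (0,\infty)$, $(d_i)_{i\in I} \subseteq \N$, $m \in \N$, $a \in C(\R,\R)$. Assume that $\id_\R$ is the realization with activation $a$ of an ANN with layer dimensions $(1,m,1)$. Let $f \in \cW^{r_0,r}_{a,\kappa,c,H}(I,\fd)$ and $g \in \cW^{r_0,r}_{a,\kappa}(I,\fd)$ consist of $c$-Lipschitz functions $f_i \colon \R^{d_i} \to \R^{d_i}$ and $g_i \colon \R^{d_i} \to \R$, and assume
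\begin{equation}
\label{eq:hyp}
  \sup_{i \in I} \sup_{\varepsilon \in (0,1]}
  \left(
    \frac{(H_{i,\varepsilon})^{\kappa-1}}{\varepsilon^{-\rho}\,\fd(i)^\beta}
    + \frac{\|f_i(0)\|}{\fd(i)^\alpha}
    + \frac{d_i}{\fd(i)^\iota}
  \right) < \infty .
\end{equation}
Then, with $\gamma \in [0,\infty)^N$ given by $\gamma_l = \max\{\kappa\alpha_l, \beta_l/(1-\rho)\}$, it holds that
\begin{equation}
\label{eq:concl}
  g \star_T f \in \cW^{\,1+r_0,\; r+\alpha+2\iota+r_0\gamma}_{a,\kappa}(I,\fd).
\end{equation}
\end{theorem}

\begin{proof}
Let $K \ge 1$ be so large that it serves for both $f$ and $g$ in Definition~\ref{def:AS} and that for all $i \in I$, $\delta \in (0,1]$ we have
\begin{equation}
  (H_{i,\delta})^{\kappa-1} \le K\delta^{-\rho}\fd(i)^\beta,
  \qquad
  1 + \|f_i(0)\| \le K\fd(i)^\alpha,
  \qquad
  d_i \le K\fd(i)^\iota .
\end{equation}
Let $C$ be the constant of Lemma~\ref{lem:error} and let $B = 2CK^\kappa + K^{1/(1-\rho)}$. Given $i \in I$ and $\varepsilon \in (0,1]$, put
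\begin{equation}
  b = K\fd(i)^\alpha,
  \qquad
  \delta = \frac{\varepsilon}{B\,\fd(i)^\gamma} \in (0,1],
  \qquad
  n = \left\lceil \frac{B\,\fd(i)^\alpha}{\varepsilon} \right\rceil \le \frac{2B\,\fd(i)^\alpha}{\varepsilon},
\end{equation}
and let $F$ and $G$ be the realizations which Definition~\ref{def:AS} provides for $f_i$ and $g_i$ at accuracy $\delta$.

Since $\delta (H_{i,\delta})^{\kappa-1} \le K\delta^{1-\rho}\fd(i)^\beta \le KB^{\rho-1} \le 1$, Lemma~\ref{lem:growth} gives $\|F(x)\| \le 2c(b+\|x\|)$ for all $x$. By Lemma~\ref{lem:error}, the function $U = G \circ (\id + \frac{T}{n}F)^{\circ n}$ therefore satisfies for all $x \in \R^{d_i}$ that
\begin{equation}
  \frac{|(g \star_T f)_i(x) - U(x)|}{1+\|x\|^\kappa}
  \le C\Big( \delta b^\kappa + \frac{b}{n} \Big)
  \le \frac{C(K^\kappa + K)}{B}\,\varepsilon
  \le \varepsilon .
\end{equation}
By Lemma~\ref{lem:ANN}, $U$ is the realization of an ANN whose number of parameters is at most
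\begin{equation}
  5m^2 d_i^2\, n\, K\delta^{-r_0}\fd(i)^r
  \le 10m^2K^3B^{1+r_0}\, \varepsilon^{-1-r_0}\, \fd(i)^{r+\alpha+2\iota+r_0\gamma}.
\end{equation}
As $m$, $K$, and $B$ do not depend on $i$ or $\varepsilon$, this proves \eqref{eq:concl}.
\end{proof}

\begin{cor}[{\cite[Theorem~4.6]{BCJW}}]
\label{cor:BCJW}
Assume the setting of Theorem~\ref{thm:main} with the following changes. Allow $c \in [0,\infty)$ and $H \subseteq (0,\infty]$, assume \eqref{eq:hyp} with $(H_{i,\varepsilon})^{\kappa}$ in place of $(H_{i,\varepsilon})^{\kappa-1}$, and, in place of the hypothesis on $\id_\R$, assume for every $d \in \N$ that $\id_{\R^d}$ is the realization with activation $a$ of an ANN with layer dimensions $(d,m_d,d)$, where $m_d \le cd$. Then $g \star_T f \in \cW^{R_0,R}_{a,\kappa}(I,\fd)$, where for $l \in \{1,\dots,N\}$
\begin{equation}
  R_0 = 1 + \frac{2r_0(\kappa+2)}{1-\rho}
  \qquad\text{and}\qquad
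  R_l = \alpha_l + 2r_l + 8\iota_l + \frac{2r_0(\alpha_l(\kappa+1)+\beta_l)}{1-\rho}.
\end{equation}
\end{cor}

\begin{proof}
The hypotheses force $c \ge m_1 \ge 1$ and $H_{i,\varepsilon} < \infty$. They also imply \eqref{eq:hyp}, because $(H_{i,\varepsilon})^{\kappa-1} \le 1 + (H_{i,\varepsilon})^\kappa$ and $\varepsilon^{-\rho}\fd(i)^\beta \ge 1$. Theorem~\ref{thm:main} thus applies with $m = m_1$. Its rates are at most $R_0, R_1, \dots, R_N$, since $1+r_0 \le R_0$ and $\gamma_l \le (\kappa\alpha_l+\beta_l)/(1-\rho)$.
\end{proof}

\subsection{Transport PDEs and rectified neural networks}
\label{sub:relu}

\begin{proof}[Proof of Theorem~\ref{thm:intro}]
Fix $t \in [0,T]$ and let $g_d = u_d(0,\cdot)$. By the chain rule and \eqref{eq:PDE}, the function $s \mapsto u_d(t-s, X^{f_d,x}_s)$ is constant on $[0,t]$. Hence $u_d(t,\cdot) = (g \star_t f)_d$. Let $K$ serve for both $f$ and $g$ in Definition~\ref{def:simple}. Since $x = \fr(x) - \fr(-x)$, Theorem~\ref{thm:main} applies with $a = \fr$, $m = 2$, $I = \N$, $N = 1$, $\fd = \id_\N$,
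\begin{equation}
  r_0 = r = K, \quad
  \alpha = c, \quad
  \iota = 1, \quad
  H_{d,\varepsilon} = \varepsilon^{-\theta}d^K, \quad
  \rho = \theta(\kappa-1), \quad
  \beta = K(\kappa-1),
\end{equation}
time horizon $t$, and Lipschitz and growth constant $\max\{1,c,K/\theta\}$. The resulting parameter bound is polynomial in $d$ and $1/\varepsilon$, so $(u_d(t,\cdot))_{d\in\N} \in \fS_{\kappa,0}$.
\end{proof}

\end{document}
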